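\documentclass[envcountsect,envcountsame]{llncs}
\usepackage{amsmath,amssymb,booktabs}
\spnewtheorem{fact}[theorem]{Fact}{\bfseries}{\itshape}
\spnewtheorem{observation}[theorem]{Observation}{\bfseries}{\itshape}
\newcommand{\pram}{\textsc{pram}}
\newcommand{\crcw}{\textsc{crcw-pram}}

\title{Parameterized Problems with a Sharp Work Threshold for Parallel Speedup}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
  Suppose a parameterized problem can be solved in linear sequential time
  and also in constant parallel time. How fast can a \emph{work-efficient}
  parallel algorithm for it be? For every rational $\beta>1$ we construct a
  problem that one processor solves in time $O(k)$ and that a \crcw\ solves
  in constant time with work $O(n^\beta)$, while every randomized \crcw\
  with $n^{\beta-\varepsilon}$ processors needs time $\Omega(k)$ for all
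  $k\le\log n/\log\log n$. In this range, the optimal speedup jumps from
  constant to maximal at a single exponent. The lower bound is
  unconditional. It limits what parallel search trees and kernel cascades
  can achieve in general when the dependence of their runtime on~$n$ is
  $o(\log n/\log\log n)$.
\end{abstract}

\section{Introduction}

A parameterized problem can be easy in two ways. It may have a fast
sequential algorithm, ideally one that is linear in the input length~$n$
for each value of the parameter~$k$. Or it may have a very fast parallel
algorithm: the vertex cover problem, for instance, can be solved in constant
time by $f(k)\cdot n^{O(1)}$ processors~\cite{BStT15}. Bannach, Skambath,
and Tantau~\cite{BSkT19} pointed out that algorithms of the second kind are
of little use unless their \emph{work,} the total number of operations, is
close to the sequential runtime. They developed work-efficient versions of
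search trees, kernels, and interleaving, and they flattened certain search
trees from depth $k$ to depth $O(\log k)$.

Their paper opens with a table of vertex cover algorithms whose work grows
as their runtime shrinks. All entries of that table are upper bounds. This
leaves open whether such a trade-off can be forced and how steep it can be.
One might hope that a constant-time algorithm and a linear-time algorithm
for the same problem can always be combined into one that is moderately fast
and moderately efficient. We show that there need not be any such
compromise, see Table~\ref{table}.

\begin{table}[t]
  \caption{The trade-off for the problem $Q_\beta$, where $\beta>1$ is
    rational, $\varepsilon>0$ is fixed, and $k\le\log n/\log\log n$. The
    middle line is a lower bound for all randomized \crcw s.}
  \label{table}
  \centering
  \begin{tabular}{l@{\qquad}l@{\qquad}l}
    \toprule
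    Work & Parallel Time & Source\\ \midrule
    $O(n^\beta)$ & $O(1)$ & Theorem~\ref{thm-upper}\\
    $n^{\beta-\varepsilon}$ & $\Omega(k)$ & Theorem~\ref{thm-lower}\\
    $O(k)$ & $O(k)$ & Theorem~\ref{thm-upper}\\
    \bottomrule
  \end{tabular}
\end{table}

\paragraph*{Our Contributions.}
For every rational $\beta>1$ we define an explicit problem $Q_\beta$. It has
a sequential algorithm with runtime $O(k)$ and a constant-time algorithm
with work $O(n^\beta)$, both uniform and deterministic. Our main result is
that, for $k\le\log n$, a machine with $n^{\beta-\varepsilon}$ processors
needs time
\[
  \Omega\bigl(\min\{k,\ \log n/\log\log n\}\bigr),
\]
even with randomness, priority writes, unbounded memory cells, and free
local computation. Up to $k=\log n/\log\log n$, all of these processors
together are thus only a constant factor faster than a single one. No oracle
is involved, and for $\beta-\varepsilon\ge1$ the machine can read its entire
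input in one step.

We draw three consequences for the toolbox of~\cite{BSkT19}, stated here for
runtimes that do not depend on~$n$. First, traversing a search tree level by
level can be optimal among all work-efficient algorithms, although the
problem is solvable in constant time. Second, a problem can have a
work-efficient kernelization and a constant-time kernelization, but no
work-efficient kernelization of any size that runs in time $o(k)$. Third,
every finite table of increasing rational work exponents and computable
runtimes decreasing to a constant describes the optimal trade-off of some
problem, provided the values of these runtimes may be precomputed from~$k$.

The problems $Q_\beta$ are built for the purpose, and we prove nothing about
vertex cover itself. Our bounds also do not exclude runtimes with an
additive $\log n$, which most theorems of~\cite{BSkT19} allow. As explained
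in the conclusion, excluding these would imply a superlinear lower bound for
circuits of logarithmic depth.

\paragraph*{Related Work.}
Constant-time parameterized algorithms and kernels are studied
in~\cite{BStT15,BT18}, without attention to the exponent of~$n$. The
classical conflict between constant time and linear work is Valiant's
$\Omega(\log\log n)$ bound for finding a maximum deterministically by
comparisons~\cite{Val75}. It disappears with $n^{1+\varepsilon}$ processors.
Chaudhuri and Radhakrishnan~\cite{CR96} prove superlinear size bounds inside
$\mathrm{AC}^0$, with an exponent that tends to~$1$ as the depth grows.
Beame and H{\aa}stad~\cite{BH89} show that parity needs time
$\Omega(\log n/\log\log n)$ with polynomially many processors, and
size--depth trade-offs are known for distance-$k$ connectivity and related
problems~\cite{COST16,Ros14,Ros24}. None of the latter problems has a
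constant-time algorithm with polynomial work. Closest to our result are the
bounds of Rossman~\cite{Ros08} for cliques of fixed size and of Li,
Razborov, and Rossman~\cite{LRR17} for general subgraphs. They give
arbitrarily large polynomial lower bounds inside $\mathrm{AC}^0$, but for
problems not known to be solvable in linear time. We know of no published
example with the three properties in Table~\ref{table}.

Several ingredients are borrowed. Planting a structure in a random input and
tracking the parts of it on which intermediate results depend is Rossman's
method~\cite{Ros08}. Lemma~\ref{lem-restrict} is a variant of the
restriction argument in~\cite{BH89}. Resolving concurrent writes by a
tournament is standard~\cite{FRW88}, and so are the analysis of exclusive
writes by polynomial degree~\cite{DKR94} and the limited independence of
polynomial values~\cite{Jof74}. Storing a certificate at an address that the
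computation itself reveals is the cheat sheet idea of Aaronson, Ben-David,
and Kothari~\cite{ABK16}. What we add is a cheat sheet that stays hidden
from a machine that sees the whole input, and an induction showing that such
a machine advances only a constant distance per step.

\paragraph*{Organization of This Paper.}
Section~\ref{sec-prelim} fixes the model. Section~\ref{sec-problem} presents
the problem and its two algorithms, Section~\ref{sec-lower} proves the lower
bound, and Section~\ref{sec-limits} derives the consequences.

\section{Preliminaries}\label{sec-prelim}

We write $[m]=\{1,\dots,m\}$ and take logarithms to base~$2$. An instance
$(x,k)$ consists of a sequence $x$ of $n$ words of $\Theta(\log n)$ bits and
a parameter~$k$. Our upper bounds are for the common \crcw\ with the usual
unit-cost arithmetic on words. As in~\cite{BSkT19}, we use the standard
convention that an algorithm with work $W$ and runtime~$T$ can be run on $p$
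processors in time $O(W/p+T)$, see~\cite{JaJa92}. In particular, it runs on
$W$ processors in time $O(T)$. An algorithm is \emph{work-competitive} to
another if its work is larger by at most a constant factor.

Our lower bounds are for the stronger \emph{ideal} \pram. Its memory has
infinitely many cells of unbounded size, which initially hold the input
words and otherwise~$0$. In each step, every processor first reads a cell
and then may write to a cell. Among concurrent writers, the one with the
smallest number wins. The \emph{history} of a processor is the sequence of
values it has read. Its addresses and written values are arbitrary functions
of its history, and these functions may be chosen separately for each
processor and all $n$ and~$k$. The answer is a function of the final history
of processor~$1$. A \emph{randomized} machine is a distribution over such
machines that errs with probability at most $1/3$ on every input.

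A \emph{$\gamma$-random restriction} leaves each Boolean variable free with
probability~$\gamma$ and otherwise fixes it to a uniform bit, independently
for all variables. A $\gamma$-random restriction followed by a
$\gamma'$-random one is $\gamma\gamma'$-random. The \emph{depth} of a
function of Boolean variables, with any range, is the least depth of a
decision tree computing it.

\begin{fact}[{Switching Lemma \cite{Has86}, see \cite[Section~4.4]{OD14}}]
  \label{fact-switch}
  Under a $\gamma$-random restriction, a DNF of width $w$ has depth at least
  $d$ with probability at most $(5\gamma w)^d$.
\end{fact}

\begin{observation}\label{obs-tree}
  Under a $\gamma$-random restriction, a function of depth at most $w$, with
  any range, has depth at least $d$ with probability at most $(2\gamma w)^d$.
\end{observation}
\begin{proof}
  Take a tree of depth at most $w$ that repeats no variable on a path.
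  Restrict it and then set the free variables uniformly. If the restricted
  tree has depth at least~$d$, the resulting path meets $d$ free variables
  with probability at least $2^{-d}$. On the other hand, the complete
  assignment is independent of the set of free variables, so its path meets
  $d$ of them with overall probability at most $(\gamma w)^d$.
  \qed
\end{proof}

Let $F$ be a function, with any range, on the subsets $S$ of a finite set.
It \emph{depends on} $i$ if $F(S)\ne F(S\cup\{i\})$ for some~$S$. It
\emph{depends fully on} a set $R$ if its restriction to the subsets of $R$
depends on every element of~$R$. For each value $v$, the indicator
$\mathbf 1[F=v]$ is a unique real multilinear polynomial in the variables
$\mathbf 1[i\in S]$. The \emph{degree} of $F$ is the largest degree of these
polynomials. A function that depends on at most $m$ elements has degree at
most~$m$.

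\begin{observation}\label{obs-degree}
  Let $F$ be a tuple of any number of functions of degree at most~$m$. If
  $F$ depends on $i_1,\dots,i_r$, then it depends fully on a set
  $R\supseteq\{i_1,\dots,i_r\}$ with $|R|\le rm$.
\end{observation}
\begin{proof}
  For each $j$, some indicator of some component depends on $i_j$ and hence
  has a monomial containing~$i_j$. Let $R$ be the set of variables of these
  $r$ monomials. They all survive when the variables outside $R$ are set
  to~$0$.
  \qed
\end{proof}

\section{A Problem with a Fast and an Efficient Algorithm}\label{sec-problem}

To see where the problem comes from, consider following $k$ pointers through
tables with $q$ rows each. Pointer jumping does this in time $O(\log k)$
with little work, because there are only $q$ possible states. We therefore
use a state of $r$ words and let each table inspect only one linear
combination of them. This gives $q^r$ states, while the input still has only
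$O(kq)$ words.

For a constant-time algorithm we need more. We let the input contain a
transcript of all $k$ states, stored at a place that is determined by the
\emph{last} state. With $q^r$ guesses one can find the transcript and check
all of its steps at once. Of course, a transcript stored in a single row
could be found with just $q$ guesses. So we split it into additive shares
and put these into different tables.

\subsection{Sealed Table Systems}

Fix an integer $r\ge2$ and let $L=2r^2$. For $q\ge2$ let
$\Pi=\mathbb Z_q^r$. We regard an element $K\in\Pi$ as the coefficient
vector of a polynomial of degree less than~$r$, and write
$K(i)\in\mathbb Z_q$ for its value at~$i$.

\begin{definition}[Sealed table system]
  A \emph{table system} for $(q,k)$ consists of tables
  $A_1,\dots,A_k\colon\mathbb Z_q\to\Pi$ and
  $A_{k+1},\dots,A_{k+L}\colon\mathbb Z_q\to\Pi^k$. Its \emph{run}
  $(K_1,\dots,K_k)$ is given by $K_0=0$ and
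  \begin{equation}\label{eq-run}
    K_i=K_{i-1}+A_i\bigl[K_{i-1}(i)\bigr]\qquad\text{for } i\in[k].
  \end{equation}
  For $K\in\Pi$ let $Z(K)=\sum_{i=k+1}^{k+L}A_i[K(i)]\in\Pi^k$. The system
  is \emph{sealed} if $Z(K_k)=(K_1,\dots,K_k)$.
\end{definition}

A table system has $(k+L)q$ \emph{entries,} each consisting of $r$ or $rk$
words. It occupies $r(L+1)kq$ words in total.

\begin{definition}
  Let $\beta=r/s$ with integers $r>s\ge1$. An instance $(x,k)$ with first
  word $q$ is \emph{well-formed} if $q\ge2$, $k\ge1$, and $n>r(L+1)kq^s$.
  It belongs to $Q_\beta$ if it is well-formed and the next $r(L+1)kq$
  words, taken modulo~$q$, form a sealed table system.
\end{definition}

\subsection{The Two Algorithms}

\begin{theorem}\label{thm-upper}
  For every rational $\beta>1$, the problem $Q_\beta$ can be solved
  \begin{enumerate}
  \item by one processor in time $O(\min\{k,n\})$, and
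  \item on a common \crcw\ in time $O(1)$ with work $O(n^\beta)$. On
    well-formed instances the work is $O(kq^r)$.
  \end{enumerate}
\end{theorem}
\begin{proof}
  Ill-formed instances are rejected in constant time, and the others have
  $k\le n$. For the first claim, compute the run and compare it to $Z(K_k)$.

  For the second, assign $k$ processors to every $K\in\Pi$. Write
  $Z(K)=(Z_1,\dots,Z_k)$ and $Z_0=0$. The $i$th processor computes $Z_{i-1}$
  and $Z_i$ in constant time and tests $Z_i=Z_{i-1}+A_i[Z_{i-1}(i)]$. The
  last one also tests $Z_k=K$. Every processor whose test fails marks~$K$,
  and we accept if some $K$ stays unmarked. If $K$ is unmarked, then $Z(K)$
  is the run and $K=K_k$, so the system is sealed. Conversely, in a sealed
  system $K_k$ stays unmarked. The work is $O(kq^r)$, and
  $kq^r\le(kq^s)^\beta\le n^\beta$.
  \qed
\end{proof}

\section{The Lower Bound Below the Threshold}\label{sec-lower}

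We plant a sealed run in a random table system by changing one entry in each
table. The idea is that a machine can follow the run from its beginning, but
cannot bring together $r$ planted entries that lie further ahead: their rows
take $q^r$ equally likely values, and there are too few processors to try
them all.

Throughout this section, fix $r\ge2$ and $0<\varepsilon\le1/2$, and let
\[
  h=\Bigl\lceil\frac{4Lr}{\varepsilon}\Bigr\rceil,\qquad
  \delta=\frac1{(h+1)L}\le\frac{\varepsilon}{16L}.
\]
Let $q$ be a sufficiently large prime and $1\le k\le\log^2q$, so that
$k+L\le q$. Terms $o(1)$ refer to $q\to\infty$ and are uniform in $k$ and in
the machine. Inputs consist of the word $q$, a table system for $(q,k)$, and
possibly some zeros. Up to Lemma~\ref{lem-progress} we consider a
deterministic ideal \pram\ with $p$ processors that makes $t$ steps, where
\begin{equation}\label{eq-assume}
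  p\le q^{r-\varepsilon}\qquad\text{and}\qquad
  1\le t\le\delta\min\{k,\ \log q/\log\log q\}.
\end{equation}

\subsection{Planted Runs}

Choose $y_1,\dots,y_k\in\Pi$ independently and uniformly. Put
$K_i=y_1+\dots+y_{\min\{i,k\}}$ for $i\ge0$ and $\rho_i=K_{i-1}(i)$ for
$i\in[k+L]$. Choose \emph{shares} $y_{k+1},\dots,y_{k+L}\in\Pi^k$ uniformly
subject to having the sum $(K_1,\dots,K_k)$. Independently, choose a uniform
table system~$x$. For $S\subseteq[k+L]$ let $x^S$ result from $x$ by setting
$A_i[\rho_i]=y_i$ for all $i\in S$.

For $0\le a\le k-L$, call a set $R\subseteq\{a+1,\dots,k+L\}$
\emph{$a$-detached} if $|R|<L$ and at least $r$ elements of $R$ are larger
than $a+L$.

\begin{lemma}\label{lem-plant}
  The planted systems have the following properties.
  \begin{enumerate}
  \item The system $x^{[k+L]}$ is sealed. For $k<j\le k+L$, the system
    $x^{[k+L]\setminus\{j\}}$ is sealed with probability $q^{-rk}$.
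  \item Let $R$ be $a$-detached. Then $x^{[a]}$ and the $y_i$ with $i\in R$
    are independent and uniform. Conditioned on them, each value of
    $(\rho_i)_{i\in R}$ has probability at most $q^{-r}$.
  \end{enumerate}
\end{lemma}
\begin{proof}
  Both systems in the first claim have the run $(K_1,\dots,K_k)$. In
  $x^{[k+L]}$, the value $Z(K_k)$ is the sum of the shares. In the other
  system, one summand is replaced by an independent uniform entry of~$x$.

  For the second claim, note that $R$ misses at least one share. Hence $x$,
  $y_1,\dots,y_k$, and the shares with index in $R$ are independent and
  uniform. The system $x^{[a]}$ is a function of $x,y_1,\dots,y_a$. It is
  uniform: if we generate its tables in order, then for $i\le a$ the row
  $\rho_i$ is known beforehand, and both $y_i$ and the $i$th table of $x$
  are fresh.

  Since $|R|<L$, there is a $g\in\{a+1,\dots,a+L\}\setminus R$, and
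  $g\le k$. Condition on all of the above independent variables
  except~$y_g$. This fixes $x^{[a]}$ and $(y_i)_{i\in R}$. For each $i>a+L$,
  the row $\rho_i$ now equals $y_g(i)$ plus a constant. The values of a
  uniform polynomial of degree less than $r$ at $r$ distinct points of the
  field $\mathbb Z_q$ are independent and uniform. Thus so are $r$ of the
  rows $\rho_i$ with $i\in R$.
  \qed
\end{proof}

For a function $F$ of the input and $0\le a\le k$, we write
\[
  F^a(S)=F\bigl(x^{[a]\cup S}\bigr)\qquad
  \text{for } S\subseteq\{a+1,\dots,k+L\}.
\]
If $a'\ge a$ and $F^{a'}$ depends on $i$, then so does $F^a$.

\subsection{Views of a Computation}

A concurrent write combines information from many processors at once. To
analyze it, we break it into a tournament with $h$ rounds and arity
$b=\lceil q^{\varepsilon/(4L)}\rceil$.

An \emph{event} $e$ of step $\tau\in[t]$ is the $\tau$th step of one
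processor. Its history $H_e$ is the processor's history after the read
operation of that step, and $H_e$ determines whether, where, and what $e$
writes. For the word $q$ and for each word of the table system we add an
event of step~$0$. It writes the word to its initial cell, and its history
is that word. The total number of events is
\[
  M=1+r(L+1)kq+tp\le q^{r-\varepsilon+o(1)}\le q^r\le b^h .
\]

Let $\mathcal E_\tau$ list the events of steps $0,\dots,\tau$, later steps
first and, within a step, smaller processor numbers first. After
step~$\tau$, a cell holds the value written by the first event of
$\mathcal E_\tau$ that writes to it, or $0$ if there is none. For an address
$c$ and an interval $I$ of $\mathcal E_\tau$, let the bit $O_{c,I}$ tell
whether some event in $I$ writes to~$c$.

Number the list from $0$ and call the intervals of positions
$jb^\ell,\dots,(j+1)b^\ell-1$ its \emph{$\ell$-blocks.} The $0$-blocks are
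single events, and one $h$-block covers the list. An event \emph{leads} its
$\ell$-block if it writes and no earlier event of that block writes to the
same address.

\begin{definition}[View]
  For $0\le\tau\le t$ and $e\in\mathcal E_\tau$ let $V_{\tau,0,e}=H_e$. For
  $\tau<t$ and $\ell\in[h]$ let $V_{\tau,\ell,e}$ consist of
  $V_{\tau,\ell-1,e}$ and the $b$ bits $O_{c,I}$, where $c$ is the address
  to which $e$ writes and $I$ ranges over the $(\ell-1)$-blocks inside the
  $\ell$-block of~$e$. These bits are $0$ if $e$ does not write. We call the
  function $V_{\tau,\ell,e}$ of the input a \emph{view} of \emph{stage}
  $\tau(h+1)+\ell$.
\end{definition}

An event leads its $\ell$-block exactly if it leads its $(\ell-1)$-block and
the bits of all earlier sub-blocks are~$0$. By induction, $V_{\tau,\ell,e}$
determines whether $e$ leads its $\ell$-block. There are at most
$(t+1)(h+1)M\le q^{r-\varepsilon+o(1)}$ views. By~\eqref{eq-assume}, every
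stage $\sigma$ satisfies $\sigma L\le t(h+1)L\le k$.

\subsection{Views Depend Fully on Few Sets}

Let $N=(k+L)q\le q^2$ be the number of entries. Given two table systems
$w^0,w^1$ and $z\in\{0,1\}^N$, let $w(z)$ be the system whose $j$th entry is
taken from~$w^{z_j}$. Put
\[
  d=\lceil(4r+2L+1)\log q\rceil,\qquad
  \gamma=(80d^3)^{-t},\qquad \Delta=d(1+hb).
\]

\begin{lemma}\label{lem-restrict}
  Fix $w^0,w^1$ and regard the views on input $w(z)$ as functions of~$z$.
  Under a $\gamma$-random restriction, all views have depth at most $\Delta$
  with probability at least $1-q^{-2L}$.
\end{lemma}
\begin{proof}
  The histories of step $0$ have depth at most~$1$. For $\tau=0,\dots,t-1$,
  assume that under the restriction chosen so far all histories in
  $\mathcal E_\tau$ have depth at most~$d$. We restrict twice more.

  The events of $\mathcal E_\tau$ can write to at most $M2^d$ addresses. For
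  these addresses every $O_{c,I}$ is a DNF of width~$d$, and for all others
  it is~$0$. Apply a $\frac1{20d}$-random restriction. By
  Fact~\ref{fact-switch}, all $O_{c,I}$ now have depth at most~$d$, except
  with probability $M^2\cdot M2^d\cdot4^{-d}=M^32^{-d}$.

  A history of step $\tau+1$ can then be evaluated as follows. Evaluate the
  processor's previous history to get the address $c$ that it reads. Find
  the first event that writes to~$c$, if any, by binary search with the
  bits~$O_{c,I}$. Finally, evaluate that event's history. This gives depth
  at most $d(\lceil\log M\rceil+3)\le d^2$. Apply a $\frac1{4d^2}$-random
  restriction. By Observation~\ref{obs-tree}, all histories of step $\tau+1$
  now have depth at most~$d$, except with probability $M2^{-d}$.

  The combined restriction is $\gamma$-random, and the total failure
  probability is at most $2tM^32^{-d}\le2q^{4r}2^{-d}\le q^{-2L}$. If nothing
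  fails, a view is evaluated by evaluating one history and then at most $hb$
  bits~$O_{c,I}$.
  \qed
\end{proof}

For table systems $u,u'$, call a set $X$ of entry positions \emph{critical}
for a view $V$ if the function
$S\mapsto V(\text{$u$ with the entries in $S$ taken from $u'$})$ depends
fully on~$X$.

\begin{lemma}\label{lem-count}
  Let $u,u'$ be independent and uniform. For every view and every $j<L$, the
  expected number of critical sets of size $j$ is at most
  $q^{\varepsilon/2+o(1)}$.
\end{lemma}
\begin{proof}
  Choose $w^0,w^1,z$ independently and uniformly, and let $u=w(z)$ and
  $u'=w(\bar z)$, where $\bar z$ is the complement of~$z$. This gives the
  right distribution. Taking the entries in $S$ from $u'$ yields
  $w(z\oplus S)$, where $z\oplus S$ is $z$ with the bits in $S$ flipped. Let
  $Y$ contain each position independently with probability~$\gamma$. Fixing
  the variables outside $Y$ according to $z$ is a $\gamma$-random
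  restriction.

  Suppose the restricted view has a decision tree of depth at most~$\Delta$.
  Let $X\subseteq Y$ be critical and $X'\subsetneq X$. On one of the inputs
  $z\oplus S$ with $S\subseteq X'$, the tree must query a variable of
  $X\setminus X'$. Otherwise it would give the same result on $z\oplus S$
  and $z\oplus(S\cap X')$ for all $S\subseteq X$. Hence every critical
  $j$-element subset of $Y$ can be built from the empty set in $j$ steps,
  with at most $2^j\Delta$ choices in each.

  By Lemma~\ref{lem-restrict}, the expected number of critical $j$-element
  subsets of $Y$ is thus at most
  $(2^j\Delta)^j+N^jq^{-2L}\le2(2^L\Delta)^L$. Being critical does not depend
  on~$Y$, and a given set lies in $Y$ with probability~$\gamma^j$. So the
  expectation in the claim is at most $2(2^L\Delta/\gamma)^L$. Finally,
  $\Delta^L=q^{\varepsilon/4+o(1)}$, and by~\eqref{eq-assume} we have
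  $\gamma^{-L}\le(\log q)^{4tL}\le q^{4\delta L}\le q^{\varepsilon/4}$.
  \qed
\end{proof}

Call an outcome of the planting \emph{good} if there is no view $V$ of a
stage $\sigma\ge1$ such that, for $a=(\sigma-1)L$, the function $V^a$
depends fully on an $a$-detached set.

\begin{lemma}\label{lem-good}
  The outcome is good with probability $1-o(1)$.
\end{lemma}
\begin{proof}
  Fix $V$, the corresponding $a$, and an $a$-detached set~$R$. For
  $\lambda\in\mathbb Z_q^R$ let $E_\lambda$ be the condition that $V$ depends
  fully on $R$ when, starting from $x^{[a]}$, the element $i\in R$ stands for
  setting $A_i[\lambda_i]=y_i$. This condition is determined by $x^{[a]}$ and
  $(y_i)_{i\in R}$. By Lemma~\ref{lem-plant},
  \[
    \Pr[V^a\text{ depends fully on }R]
    =\sum_\lambda\Pr\bigl[E_\lambda\wedge(\rho_i)_{i\in R}=\lambda\bigr]
    \le q^{-r}\sum_\lambda\Pr[E_\lambda].
  \]
  By the same lemma, $x^{[a]}$ and the $y_i$ with $i\in R$ are independent
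  and uniform. So $\Pr[E_\lambda]$ is the probability that the set of
  positions $\{(i,\lambda_i):i\in R\}$ is critical for $V$ under independent
  uniform $u,u'$. Lemma~\ref{lem-count} bounds the last sum by
  $q^{\varepsilon/2+o(1)}$.

  There are at most $q^{r-\varepsilon+o(1)}$ views and at most
  $(k+L+1)^L=q^{o(1)}$ sets~$R$. The outcome thus fails to be good with
  probability at most $q^{-\varepsilon/2+o(1)}$.
  \qed
\end{proof}

\subsection{Constant Progress per Step}

We now follow the computation stage by stage. In each stage we concede $L$
further steps of the run to the machine by planting them permanently. In
return, every view depends on only a few of the remaining planted entries.

\begin{lemma}\label{lem-progress}
  For a good outcome and every view $V$ of stage $\sigma$, the function
  $V^{\sigma L}$ depends on at most $r-1$ elements.
\end{lemma}
\begin{proof}
  A view of stage $0$ is a single input word, so it depends on at most
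  $1\le r-1$ elements. Let $V=V_{\tau,\ell,e}$ have stage $\sigma\ge1$, put
  $a=(\sigma-1)L$, and consider all quantities on the inputs $x^{[a]\cup S}$
  as functions of~$S$. By induction, each view of an earlier stage depends on
  at most $r-1$ elements. Any function of one such view therefore has degree
  at most $r-1$. We claim that $V^a$ is a tuple of functions of degree at
  most $2r-2$. All sums below have finitely many nonzero terms, as there are
  finitely many sets~$S$.

  Suppose $\ell\ge1$. The first component of $V$ is an earlier view. For a
  fixed address $c$ and an $(\ell-1)$-block $I$ we have
  \[
    O_{c,I}=\sum_{e'\in I}\mathbf 1[\text{$e'$ writes to $c$ and leads $I$}],
  \]
  because exactly one of the writers to $c$ leads if there are any. Each
  summand is a function of $V_{\tau,\ell-1,e'}$, so $O_{c,I}$ has degree at
  most $r-1$. The new bits of $V$ have the form
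  $\sum_c\mathbf 1[\text{$e$ writes to $c$}]\cdot O_{c,I}$ and thus have
  degree at most $2r-2$.

  Suppose $\ell=0$. If $e$ belongs to a step before~$\tau$, then $V$ equals
  an earlier view. Otherwise, $V$ consists of the processor's previous
  history, which is empty or an earlier view, and the value it reads. For
  $v\ne0$, the indicator that cell $c$ holds $v$ after step $\tau-1$ is
  \[
    C_{c,v}=\sum_{e'\in\mathcal E_{\tau-1}}
    \mathbf 1[\text{$e'$ writes $v$ to $c$ and leads its $h$-block}],
  \]
  and $C_{c,0}=1-\sum_{v\ne0}C_{c,v}$. The displayed summands are functions
  of the views $V_{\tau-1,h,e'}$, so every $C_{c,v}$ has degree at most
  $r-1$. The processor reads the value $v$ with indicator
  $\sum_c\mathbf 1[\text{$e$ reads cell $c$}]\cdot C_{c,v}$. The first factor
  is a function of its previous history, so the degree is at most $2r-2$.
  This proves the claim.

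  Now assume that $V^{a+L}$ depends on $r$ elements. They are larger than
  $a+L$, and $V^a$ depends on them as well. By Observation~\ref{obs-degree},
  $V^a$ depends fully on a set that contains them and has size at most
  $r(2r-2)<L$. This set is $a$-detached, which is impossible for a good
  outcome.
  \qed
\end{proof}

\begin{theorem}\label{thm-tables}
  For all $r\ge2$ and $\varepsilon>0$ there is a $\delta>0$ such that the
  following holds for all large primes $q$ and all $1\le k\le\log^2q$. A
  randomized ideal \pram\ with at most $q^{r-\varepsilon}$ processors that
  decides whether a table system for $(q,k)$ is sealed makes more than
  $\delta\min\{k,\log q/\log\log q\}$ steps.
\end{theorem}
\begin{proof}
  We may assume $\varepsilon\le1/2$. A correct machine makes at least one
  step, so a counterexample satisfies~\eqref{eq-assume}. Choose
  $j\in\{k+1,\dots,k+L\}$ uniformly and independently of the planting. Run
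  the machine with the same coins on $x^{[k+L]}$ and on
  $x^{[k+L]\setminus\{j\}}$. By Lemma~\ref{lem-plant}, it accepts the first
  input with probability at least $2/3$ and the second with probability at
  most $1/3+q^{-rk}$. The answers hence differ with probability at least
  $1/3-o(1)$.

  Now fix the coins. The answer is a function of a view $V$ of stage
  $\sigma=t(h+1)$, and $\sigma L\le k$. The two answers can differ only if
  $V^{\sigma L}$ depends on~$j$. By Lemmas~\ref{lem-good}
  and~\ref{lem-progress}, this has probability at most
  $(r-1)/L+o(1)\le1/8+o(1)$. Averaging over the coins gives a contradiction.
  \qed
\end{proof}

\begin{theorem}\label{thm-lower}
  For every rational $\beta>1$ and every $\varepsilon>0$ there is a
  $\delta'>0$ such that, for all large $n$ and all $1\le k\le\log n$, every
  randomized ideal \pram\ for $Q_\beta$ with at most $n^{\beta-\varepsilon}$
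  processors needs at least $\delta'\min\{k,\log n/\log\log n\}$ steps.
\end{theorem}
\begin{proof}
  Let $q$ be the largest prime with $r(L+1)kq^s<n$. By Bertrand's postulate,
  $q^s=n^{1-o(1)}$. For large $n$ this gives $k\le\log^2q$ and
  $n^{\beta-\varepsilon}\le q^{r-\varepsilon/2}$. Pad the table systems for
  $(q,k)$ with zeros to instances of length $n$ and apply
  Theorem~\ref{thm-tables}.
  \qed
\end{proof}

\section{Limits of Work-Efficient Parallelization}\label{sec-limits}

Parameterized algorithms may spend extra work that depends on~$k$. Let us
say that an algorithm \emph{undercuts} $\beta$ if, for some $\varepsilon>0$,
it has
\begin{itemize}
\item[(a)] work $f(k)\cdot n^{\beta-\varepsilon}$ for some function~$f$, and
  runtime $o(k)$ independently of~$n$, or
\item[(b)] work $2^{O(k)}\cdot n^{\beta-\varepsilon}$ and runtime
  $o(k)+o(\log n/\log\log n)$.
\end{itemize}

\begin{corollary}\label{cor-undercut}
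  No algorithm for $Q_\beta$, randomized or not, undercuts $\beta$.
\end{corollary}
\begin{proof}
  In case~(a), take a large $k$ and then an $n$ so large that
  $f(k)\le n^{\varepsilon/2}$ and $k\le\log n/\log\log n$. In case~(b), take
  a large $n$ and $k=\lfloor\log n/\log\log n\rfloor$, so that
  $2^{O(k)}=n^{o(1)}$. Either way, $n^{\beta-\varepsilon/2}$ processors solve
  the problem in time $o(k)$, contradicting Theorem~\ref{thm-lower}.
  \qed
\end{proof}

\subsection{Search Trees}

A \emph{branching algorithm} $\mathsf B$ either decides an instance or
replaces it by a list of instances with smaller parameters, which contains a
yes-instance exactly if the original is one. By~\cite[Theorem~3.1]{BSkT19},
the resulting search tree can be traversed work-competitively in time
proportional to its depth times the runtime of~$\mathsf B$. This simple
bound can be optimal among all work-competitive algorithms, including those
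that never call~$\mathsf B$, for a problem that is solvable in constant
time.

\begin{theorem}
  For every rational $\beta>1$ there is a parameterized problem that has
  \begin{enumerate}
  \item a branching algorithm with runtime $O(1)$ and work $O(n)$ whose
    search trees are paths of length at most $k$,
  \item an algorithm with runtime $O(1)$ and work $O(n^\beta)$, and
  \item no algorithm that undercuts $\beta$. In particular, no algorithm
    with work $O(kn)$ runs in time $o(k)+o(\log n/\log\log n)$.
  \end{enumerate}
\end{theorem}
\begin{proof}
  An instance with parameter $k$ consists of a well-formed instance $(x,m)$
  of $Q_\beta$ with $m\ge k$ and of $m$ slots for elements of~$\Pi$. It is a
  yes-instance if $(x,m)\in Q_\beta$ and the first $m-k$ slots hold the first
  $m-k$ states of the run. The latter condition is checked in constant time
  and linear work by testing~\eqref{eq-run} for all of these slots at once.
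  Together with Theorem~\ref{thm-upper}, this gives the second claim.

  The branching algorithm rejects if the check fails. Otherwise, for $k>0$ it
  fills the next slot according to~\eqref{eq-run} and lowers $k$ by one. For
  $k=0$ it compares the slots to $Z(K_m)$. This gives the first claim. For
  $k=m$ the problem is $Q_\beta$ with $O(k)$ extra words, so
  Corollary~\ref{cor-undercut} gives the third.
  \qed
\end{proof}

\subsection{Kernel Cascades}

A \emph{kernel algorithm} maps each instance to an equivalent one whose size
is bounded by a function of~$k$, and a \emph{cascade} applies several kernel
algorithms in sequence. The cascade theorem~\cite[Theorem~4.2]{BSkT19}
assumes that the first kernel algorithm is both fast and work-competitive.
For runtimes as in (a) or~(b), it is not enough to have one kernel algorithm
with each property.

\begin{theorem}
  The problem $Q_\beta$ has two kernel algorithms with constant output size,
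  one with work $O(k)$ and one with runtime $O(1)$ and work $O(n^\beta)$.
  However, no kernel algorithm for $Q_\beta$ satisfies~\textup{(a)}, and none
  with output size $2^{o(k)}$ satisfies~\textup{(b)}.
\end{theorem}
\begin{proof}
  For the first claim, solve the instance by Theorem~\ref{thm-upper} and
  output a fixed yes- or no-instance. For the second, we extend the kernel
  algorithm to an ideal \pram\ that undercuts~$\beta$.

  In case~(a), assign a group of processors to each possible kernel. Every
  group compares its kernel to the actual one, and the matching group writes
  the answer. This takes constant time, and the number of processors depends
  only on~$k$. In case~(b), $2^{o(k)}$ processors concatenate the kernel into
  one cell along a binary tree, in $o(k)$ steps. Processor~$1$ reads this
  cell, which determines the answer.
  \qed
\end{proof}

\subsection{Prescribed Trade-Offs}

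Several thresholds can be combined into a staircase. In the next theorem the
algorithms receive the numbers $g_i(k)$ along with the input, that is, we
allow a precomputation on the parameter.

\begin{theorem}
  Let $1=\beta_0<\beta_1<\dots<\beta_m$ be rational and let
  $g_0\ge g_1\ge\dots\ge g_m=1$ be computable integer-valued functions. There
  is a parameterized problem such that
  \begin{enumerate}
  \item for $0\le i\le m$, it can be solved in time $O(g_i(k))$ with work
    $O(n^{\beta_i})$, and
  \item for $1\le i\le m$ and $\varepsilon>0$, every algorithm with work
    $f(k)\cdot n^{\beta_i-\varepsilon}$ whose runtime is bounded by a
    function $T(k)$ has $T(k)=\Omega(g_{i-1}(k))$.
  \end{enumerate}
\end{theorem}
\begin{proof}
  For $j\in[m]$, let $((j,x),k)$ be a yes-instance if
  $(x,g_{j-1}(k))\in Q_{\beta_j}$. For the first claim, use the constant-time
  algorithm of Theorem~\ref{thm-upper} if $j\le i$. If $j>i$, use the
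  sequential one, which takes time $O(\min\{g_i(k),n\})$. For the second
  claim, fix $j=i$ and~$k$, let $n$ grow, and apply Theorem~\ref{thm-lower}
  with $\varepsilon/2$.
  \qed
\end{proof}

In the table of~\cite{BSkT19}, what varies is mostly the base of an
exponential term rather than the exponent of~$n$. A threshold can occur
there as well.

\begin{theorem}
  Let $c\ge1$ and let $\xi=2^\alpha$ for a rational $\alpha>0$. There is a
  parameterized problem that can be solved sequentially in time $O(k)$ and in
  constant time with work $O(\xi^k)$. For $1\le\zeta<\xi$, every algorithm
  for it with work $O(n^c+\zeta^k)$ needs time $\Omega(k/\log k)$ on some
  instances with $\log n=\Theta(k)$.
\end{theorem}
\begin{proof}
  Take an integer $r>c$ and $s=1$, and modify $Q_r$ by rejecting all
  instances with $kq^r>2^{\lfloor\alpha k\rfloor}$. Theorem~\ref{thm-upper}
  gives both algorithms. For large~$k$, let $q$ be the largest prime that is
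  not rejected and let $n=1+r(L+1)kq$. Then $kq^r=\Theta(\xi^k)$ and
  $\log q=\Theta(k)$. Since $c<r$ and $\zeta<\xi$, work $O(n^c+\zeta^k)$ is
  at most $q^{r-\varepsilon}$ for some fixed $\varepsilon>0$. Now apply
  Theorem~\ref{thm-tables}.
  \qed
\end{proof}

\section{Conclusion and Outlook}

A constant-time parallel algorithm and a linear-time sequential algorithm
for the same problem need not leave room for anything in between. For
$Q_\beta$ and $k\le\log n/\log\log n$, every work exponent below $\beta$
gives only a constant speedup, and the exponent $\beta$ gives constant time.
In this range, general theorems on work-efficient speedups need structural
assumptions, such as the large packings of branch structures
in~\cite{BSkT19}.

The limit $\log n/\log\log n$ appears hard to raise. A circuit of fan-in
two, size $n^{1+o(1)}$, and depth $O(\log n)$ can be cut into layers of depth
$\frac12\log\log n$. Each layer can be evaluated in constant time by
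$n^{1+o(1)}$ processors, which try all values of the at most $\sqrt{\log n}$
inputs below each gate. A time bound of $\omega(\log n/\log\log n)$ for
$n^{1+\varepsilon}$ processors would therefore be a superlinear size bound
for circuits of logarithmic depth. A more accessible question is whether a
natural problem with constant-time kernels, such as the hitting set problem
parameterized by solution size and edge size, needs a runtime that grows
with the parameter when it is solved deterministically with work
$f(k)\cdot n$.

\end{document}
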